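# Exact Total-Variation-Constrained Estimation in $o(N\log N)$ Time for Convex Piecewise Quadratic Losses on Chains and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pollak, Willsky, and Huang computed the maximum likelihood estimate of an $N$-point signal in white Gaussian noise, under a total variation constraint, in $O(N\log N)$ time, and asked about Laplacian noise. We give a deterministic exact algorithm that takes $O(N\log\log N)$ time and memory. It allows arbitrary positive weights in the total variation and any separable convex piecewise quadratic loss with boundedly many pieces per sample, including the Laplacian, quantile, and Huber losses. On graphs of bounded treewidth, such as trees and images of bounded height, we solve the same problem in $O(N(\log\log N)^4)$ time and $O(N)$ memory. Both results also hold for the constrained problem of Rudin, Osher, and Fatemi. The bounds count exact arithmetic operations.**

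***Index Terms*—Estimation, fused lasso, Laplacian noise, parametric search, total variation, treewidth.**

## I. Introduction

Total variation (TV) restoration comes in three forms. One can maximize the likelihood subject to a bound on the TV [18], add the TV to the loss as a penalty [20], or minimize the TV subject to a bound on the loss [19]. For one-dimensional signals in white Gaussian noise, Pollak *et al.* [18] showed that one region-merging evolution solves all three problems in $O(N\log N)$ time. Their central result, Proposition 5, concerns the constrained maximum likelihood (ML) problem, and they left its Laplacian counterpart open.

The penalized problem has since been studied extensively. With a quadratic loss on a chain, it takes linear time [7], [13]. Kolmogorov *et al.* [15] obtained $O(N\log\log N)$ for piecewise linear losses on a chain, and $O(N\log N)$ for piecewise quadratic losses on a chain or a tree.

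The constrained problems are harder because the weight of the penalty is unknown. The usual exact remedy is to follow the solution as this weight grows [12], [18], but that can be slow. With unequal edge weights, regions split as well as merge, and the solution path can have $\Theta(N^2)$ pieces [1]. For piecewise linear losses, the path algorithm of [16] takes $\tilde O(N^2)$ time. On general graphs, the evolution no longer produces the minimizers [14].

Our goal is to solve the constrained problems without following the path. We do so in $o(N\log N)$ time for convex piecewise quadratic losses with boundedly many pieces, on weighted graphs of bounded treewidth. This lowers the running time in [18, Prop. 5] while extending both its noise model and its domain. It also answers the computational part of the question about Laplacian noise.

Several ingredients are known. The reduction to level sets is from [5] and [11]. Tabulating small blocks as functions of the level was used in [15]. Running an algorithm on an unknown parameter is Megiddo's parametric search [17]. The idea of making its tests cheaper as the search proceeds is Frederickson's (see [9]), as is the type of hierarchy we use [8]. Our contribution is to build tables that hold for a whole interval of penalty weights and give the loss and the TV without the signal being computed. On a chain, we also show that such tables shorten the tests even while they are small.

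Section II states the results. Section III introduces the tables, and Section IV establishes their properties. Section V solves the estimation problems, and Section VI lists open questions.

## II. Summary of Results

### A. Problems and Main Theorem

Let $G$ be a simple graph with vertex set $V$, $|V|=N$, and edge weights $w_{uv}>0$. For $\mathbf x\in\mathbb R^V$, put

$$\mathrm{TV}(\mathbf x)=\sum_{\text{edges }uv}w_{uv}|x_u-x_v|,\qquad F(\mathbf x)=\sum_{v\in V}f_v(x_v).$$

Each $f_v:\mathbb R\to\mathbb R$ is convex, attains its minimum at a point $y_v$, and is given by at most $\kappa$ pieces of degree at most two. For independent noise, $F$ is the negative log-likelihood. For example, Laplacian noise gives $f_v(z)=|z-y_v|$. The three problems are

$$\min F(\mathbf x)\quad\text{subject to }\mathrm{TV}(\mathbf x)\le\nu,\tag{1}$$

$$\min F(\mathbf x)+t\,\mathrm{TV}(\mathbf x),\tag{2}$$

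$$\min \mathrm{TV}(\mathbf x)\quad\text{subject to }F(\mathbf x)\le\eta,\tag{3}$$

where $\nu\ge0$, $t\ge0$, and $\eta\ge F(\mathbf y)$. Solutions need not be unique, and we compute one of them.

Arithmetic operations and comparisons have unit cost. Problem (3) may need one square root. Implied constants depend only on $\kappa$ and on the treewidth bound $\omega$.

*Theorem:* Fix $\kappa$ and $\omega$. Problems (1) and (3) can be solved exactly and deterministically

1. in $O(N\log\log N)$ time and memory, if $G$ is a chain;
2. in $O(N(\log\log N)^4)$ time and $O(N)$ memory, if $G$ has treewidth at most $\omega$.

The theorem is proved in Propositions 5 and 7. Its second part covers chains, cycles, trees, and pixel grids of bounded height.

### B. Comparisons to Earlier Methods

Table I lists the closest earlier bounds. We know of no published $o(N\log N)$ bound for (1) or (3) in any of these settings.

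TABLE I. Worst-Case Bounds for Exact Methods

| Setting | Problem (2), earlier | Constrained problem or solution path, earlier | Problems (1) and (3), here |
|---|---|---|---|
| Quadratic, unweighted chain | $O(N)$ [7], [13] | $O(N\log N)$ [18] | $O(N\log\log N)$ |
| Quadratic, weighted chain | $O(N)$ [15] | $\Theta(N^2)$ path pieces [1] | $O(N\log\log N)$ |
| Piecewise linear, unweighted chain | $O(N\log\log N)$ [15] | $\tilde O(N^2)$ [16] | $O(N\log\log N)$ |
| Piecewise quadratic, weighted chain | $O(N\log N)$ [15] | — | $O(N\log\log N)$ |
| Piecewise quadratic, weighted tree | $O(N\log N)$ [15] | — | $O(N(\log\log N)^4)$ |

The improvement is asymptotic. Our constants are large, and we report no experiments.

## III. Background, Notation, and Definitions

### A. Level Sets

Let $z_0=\min_v y_v$ and $z_1=\max_v y_v$. We assume that $z_0<z_1$ and that $G$ has an edge, since otherwise $\mathbf y$ solves all three problems. Clipping a signal to $[z_0,z_1]$ increases neither $F$ nor the TV, so it suffices to consider signals with values in that interval.

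Let $g_v$ be the right derivative of $f_v$. It is nondecreasing, right-continuous, and piecewise affine. The endpoints of its pieces are called *knots*.

A *labeling* is a vector $\mathbf s\in\{0,1\}^V$. If $s_v(z)=1[x_v>z]$, then

$$F(\mathbf x)=F(z_0\mathbf 1)+\int_{z_0}^{z_1}\sum_v g_v(z)s_v(z)\,dz,\qquad \mathrm{TV}(\mathbf x)=\int_{z_0}^{z_1}\mathrm{TV}(\mathbf s(z))\,dz.\tag{4}$$

Accordingly, we define the *energy* of a labeling at $z\in[z_0,z_1)$ as

$$\mathcal E(\mathbf s;z)=\sum_v g_v(z)s_v+t\sum_{uv}w_{uv}|s_u-s_v|.\tag{5}$$

Its summands are called *vertex terms* and *edge terms*.

### B. Clusters and Tables

A tree decomposition of width $\omega$ is a tree whose nodes, called *bags*, are sets of at most $\omega+1$ vertices. Every edge of $G$ lies in a bag, and the bags containing any given vertex form a nonempty subtree. For fixed $\omega$, such a decomposition with $O(N)$ bags can be found in $O(N)$ time whenever one exists [4]. By duplicating bags, we make its maximum degree at most three.

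We assign each term of (5) to one bag that contains its vertices. For a chain, the bags are $\{v,v+1\}$. Each receives its edge term and the term of vertex $v+1$, and the first also receives the term of vertex 1.

A *cluster* $C$ is a connected set of bags, and $|C|$ is their number. A vertex of $C$ belongs to the *boundary* $\partial C$ if it also occurs in a bag outside $C$. Its other vertices are *interior*. Put

$$\theta=7/8,\qquad L=\lceil\log_2N\rceil,$$

and let $J$ be the least power of two with $\theta^J\le L^{-9}$. Thus $J=O(\log\log N)$.

Lemma 1 in the Appendix constructs nested partitions of the bags into clusters, indexed by *levels* $j=0,1,\dots$, with the following properties.

- The clusters of level 0 are the bags. Every other cluster is the union of one or two *children* from the preceding level.
- Every cluster has $O(1)$ boundary vertices.
- For $j\le J$, there are $O(N\theta^j)$ clusters of level $j$, each with at most $2^j$ bags.
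- After $O(L)$ levels, a single cluster remains.

Clusters of level $J$ are called *blocks*. If $C$ has children $C'$ and $C''$, put $D(C)=(\partial C'\cup\partial C'')\setminus\partial C$. The interior of $C$ is the disjoint union of $D(C)$ and the interiors of its children. If $C$ has one child, $D(C)$ is empty.

For a labeling $a$ of $\partial C$, let $\mathcal E_C^a(z)$ be the minimum of the sum of the terms of $C$ over the interior labels. Proposition 1 shows that there is a least minimizing labeling. For that labeling, write the sum of the vertex terms, just to the right of $z$, as $\alpha z+\beta$, and the sum of the edge terms as $\gamma t$. Let $k$ be its number of interior ones. Then

$$\mathcal E_C^a(z)=\alpha z+\beta+\gamma t.\tag{6}$$

The *table* of $(C,a)$ is the sorted array of maximal intervals of $[z_0,z_1)$, called *pieces*, on which $(\alpha,\beta,\gamma,k)$ is constant. Each piece stores this quadruple. It also stores the integrals, from $z_0$ to its left endpoint, of the piecewise functions $\alpha z+\beta$ and $\gamma$. A cluster has $O(1)$ tables.

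### C. Affine Computations

We call a computation with input $t$ *affine* if, once the outcomes of earlier comparisons are fixed, it has two properties. Every number it computes is a polynomial in $t$ of degree at most two, and every comparison asks for the sign of an affine function of $t$.

Such a computation can be run *symbolically* on coefficients, at constant-factor cost, provided that the outcomes of its comparisons are supplied. It has $r$ *rounds* if its comparisons involving $t$ come in $r$ batches, each determined by the outcomes of the preceding batches. Running times always refer to sequential time.

## IV. Basic Properties of the Tables

In this section, $t\ge0$ is fixed. The first proposition is standard [5], [11]. We prove it because the choice among minimizers matters below.

*Proposition 1:* Consider the sum of any subset of the terms of (5), with some labels prescribed.

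1. It has a least minimizer, which is the unique minimizer with the fewest ones. This minimizer is nonincreasing and right-continuous in $z$, and nondecreasing in the prescribed labels.
2. The least minimizer restricts to the least minimizer of any smaller set of terms, given the prescribed labels and the labels of the vertices shared with the other terms.
3. Let $\mathbf s(z)$ be the least minimizer of (5). The signal $\mathbf x(t)\in[z_0,z_1]^V$ defined by $1[x_v(t)>z]=s_v(z)$ solves (2).

*Proof:* Let $\mathbf s$ and $\mathbf s'$ be minimizers at $z\le z'$, with prescribed labels $a\ge a'$, respectively. The edge terms are submodular and $g_v(z)\le g_v(z')$, so

$$\mathcal E(\mathbf s\vee\mathbf s';z)+\mathcal E(\mathbf s\wedge\mathbf s';z')\le\mathcal E(\mathbf s;z)+\mathcal E(\mathbf s';z').$$

Hence $\mathbf s\wedge\mathbf s'$ is a minimizer for $(z',a')$. This proves the existence of a least minimizer and both monotonicity claims. The limit of the least minimizers from the right of $z$ is a minimizer at $z$, because the $g_v$ are right-continuous. It does not exceed the least minimizer at $z$, so the two are equal.

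If part 2 failed, substituting the least minimizer of the smaller sum would lower the energy, or keep it and lower the number of ones. Part 3 follows from (4), since $\mathbf x(t)$ minimizes the integrand of $F+t\,\mathrm{TV}$ at every $z$. ∎

*Proposition 2:* Every table of a cluster $C$ of level $j$ has $O(|C|)$ pieces. The tables of $C$ can be built by an affine computation in $O((j+1)|C|)$ time and $O(|C|)$ memory. This computation has $O((j+1)^2)$ rounds of $O(|C|)$ comparisons each.

*Proof:* The quadruple changes only at a knot or where a label changes. By Proposition 1, each label changes at most once. This bounds the number of pieces, with a constant independent of $j$.

Tables of level 0 are found by enumeration. Suppose that the tables of the two children of $C$ are known. Merge their $O(1)$ lists of endpoints, which by Lemma 2 takes $O(|C|)$ time and $O(j+1)$ rounds. On each resulting interval, $\mathcal E_C^a$ is the minimum of $O(1)$ candidates of the form (6), one for each labeling of $D(C)$. Two candidates with $\alpha\ne\alpha'$ cross at

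$$z=\frac{\beta'-\beta+(\gamma'-\gamma)t}{\alpha-\alpha'},\tag{7}$$

which is affine in $t$.

Subdivide each interval at these crossings. At the midpoint of each part, select the candidate of least value, breaking ties by the number of ones. By Proposition 1, it represents the least minimizer on the whole part, including its left endpoint. Finally, join adjacent parts with equal quadruples and accumulate the integrals. These steps take $O(|C|)$ time and $O(1)$ rounds.

The result follows by treating the descendants of $C$ one level at a time, with all those of a level treated simultaneously. ∎

We next compute $\mathbf x(t)$ on the boundaries of the blocks. To *split* an open interval $I$ at a pivot is to replace it by its part on one side of the pivot. A pivot outside $I$ changes nothing.

A block $C$ is *accessible* if its functions $\mathcal E_C^a$, after subtraction of one function of $z$ common to all $a$, satisfy two conditions.

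- They can be evaluated at any $z$ in $O(L)$ time.
- In $O(L)$ time, one can adaptively choose $O(L)$ pivots so that, whichever sides are kept, the functions are affine on the remaining interval, with known coefficients.

A block whose tables are known is accessible by binary search.

*Proposition 3:* If all blocks are accessible, the values of $\mathbf x(t)$ on their boundaries can be found in $O(N/L^5)$ time. If the blocks are given by their tables, the computation is affine and has $O(L^4)$ rounds.

*Proof:* We descend from the top cluster, whose boundary is empty. Let $C$ be a cluster above level $J$ that contains $m$ blocks and whose boundary values are known. It suffices to find $x_v(t)$ for each of the $O(1)$ vertices $v\in D(C)$.

A *probe* at $z$ decides whether $x_v(t)>z$. It gives each $u\in\partial C$ the label $1[x_u(t)>z]$ and evaluates the blocks of $C$ at $z$. It then minimizes over the sets $D(\cdot)$ from level $J+1$ up to $C$, breaking ties by the number of ones in these sets.

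The subtracted functions do not affect these choices. The minimizers of this reduced problem are the restrictions of the minimizers on $C$, so the probe finds the restriction of the least one. By Proposition 1, it returns $s_v(z)$. It takes $O(mL)$ time and $O(L)$ rounds.

We maintain an open interval $I$ whose closure contains $x_v(t)$, starting from $(z_0,z_1)$. A *sweep* takes $O(m)$ pivots, sorts them by repeated use of Lemma 2, and searches among them with $O(L)$ probes until none lies in $I$. It takes $O(mL^2)$ time and $O(L^2)$ rounds.

One sweep with the boundary values of $C$ makes their labels constant on $I$. Next, $O(L)$ sweeps, each with one pivot from every block, make all block functions affine on $I$.

Now suppose that the functions of all clusters of some level within $C$ are affine on $I$. Each function of the next level is a minimum of $O(1)$ affine candidates. One sweep with all their crossings makes every winning candidate constant on $I$. After $O(L)$ such sweeps, $s_v$ is constant on $I$. Then $x_v(t)$ is the right endpoint of $I$ if this constant is 1, and the left endpoint otherwise.

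The cost for $C$ is $O(mL^3)$ time and $O(L^3)$ rounds. Treating the clusters of each level simultaneously gives $O(L^4)$ rounds and $O(N\theta^JL^4)=O(N/L^5)$ time in total. When tables are used, all pivots and compared values are affine in $t$ by (6) and (7). ∎

*Corollary 1:*

1. Given the tables and boundary values of all clusters of level $j\le J$, one can find $F(\mathbf x(t))$ and $\mathrm{TV}(\mathbf x(t))$ in $O((j+1)N\theta^j)$ time.
2. Given only the tables of the blocks, one can find these two numbers by an affine computation with $O(N/L^5)$ time and $O(L^4)$ rounds.
3. Given only the input, one can find $\mathbf x(t)$ in $O(NJ)$ time and $O(N)$ memory.

*Proof:* For each cluster, sort its boundary values and locate each of them in each of its tables. They divide $[z_0,z_1)$ into $O(1)$ intervals with constant boundary labels. On each interval, the contributions of the cluster to (4) follow from the stored integrals in $O(1)$ time. This proves part 1, and Proposition 3 then gives part 2.

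For part 3, build the tables of the blocks and find their boundary values. Then take one block at a time, rebuild the tables of its descendants, and descend. At a cluster $C$, repeat the subdivision in the proof of Proposition 2, adding the boundary values of $C$ as endpoints. This gives the labels of $D(C)$ for all $z$, and hence their values, in $O(|C|)$ time. One block needs $O(J2^J)=O(N)$ memory. ∎

On a chain, tables are useful well before they reach the size of a block.

*Proposition 4:* Let $G$ be a chain. There is a preprocessing, independent of $t$ and taking $O(NJ)$ time and memory, after which the following holds. Given the tables of level $j\le J$, one can find $F(\mathbf x(t))$ and $\mathrm{TV}(\mathbf x(t))$ in time

$$O\big((j+1)\theta^jNJ+N/L^5\big).\tag{8}$$

*Proof:* See the Appendix. ∎

## V. Optimal Estimation

### A. ML Estimation With a TV Constraint

*Proposition 5:* Under the assumptions of Section II-A, Problem (1) can be solved deterministically in $O(NJ^4)$ time and $O(N)$ memory on graphs of treewidth at most $\omega$. On a chain, it can be solved in $O(NJ)$ time and memory.

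Call $t$ *low* if $\mathrm{TV}(\mathbf x(t))>\nu$, and *high* otherwise. The algorithm maintains an open *bracket* $(t_-,t_+)$ with $t_-$ low and $t_+$ high. A *test* classifies a point inside the bracket and moves the corresponding endpoint to that point.

A comparison is *decided* if its affine function has constant sign on the bracket. Every undecided comparison has a root in the bracket, and a test at the median of these roots decides at least half of them. With linear-time selection [3], we obtain the following rule:

$$r\text{ tests leave at most }q2^{-r}\text{ of }q\text{ comparisons undecided.}\tag{9}$$

Apart from the tests, this takes $O(q+r)$ time.

To start the bracket, let

$$T=\Big(1+\sum_v\max\{|g_v(z_0)|,|g_v(z_1)|\}\Big)\Big/\min_{uv}w_{uv}.$$

At $t=T$, any labeling that cuts an edge has positive energy, whereas the zero labeling has energy zero. Thus $\mathrm{TV}(\mathbf x(T))=0$, and $T$ is high. The algorithm is as follows.

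1) **Initialize.** If 0 is high, output $\mathbf x(0)$ and stop. Otherwise, set the bracket to $(0,T)$.

2) **Build tables.** For $j=1,2,4,\dots,J$, run the construction of Proposition 2 symbolically, from scratch, for all clusters of level $j$ simultaneously. In each round, apply (9) to all pending comparisons with $r=2j$. *Abandon*, for the rest of this stage, every cluster that still has an undecided comparison.

3) **Decide the remaining comparisons.** Run symbolically the construction for the abandoned blocks, followed by the computation of Corollary 1, part 2. In each round, apply (9) until all comparisons are decided.

4) **Output.** Form the polygonal line through

$$\mathbf p_0=\mathbf x(t_-),\quad \mathbf p_1=\lim_{t\downarrow t_-}\mathbf x(t),\quad \mathbf p_2=\lim_{t\uparrow t_+}\mathbf x(t),\quad \mathbf p_3=\mathbf x(t_+),$$

and output a point $\hat{\mathbf x}$ on it with $\mathrm{TV}(\hat{\mathbf x})=\nu$.

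*Proof of Proposition 5, Part 1—Optimality:* If the algorithm stops in Step 1, its output is feasible and minimizes $F$.

Otherwise, we first show that $\mathbf x(t)$ is affine on the final bracket. The bracket only shrinks, so a decided comparison stays decided. Hence the construction of every block table, and the computation of Corollary 1, part 2, have the same outcomes throughout the final bracket.

The labeling represented by a piece of a table is assembled from winning candidates, so it is fixed by these outcomes. Within a block, $\mathbf s(z)$ is read from the table selected by the boundary labels. Each $x_v(t)$ is therefore a boundary value or an endpoint of a piece. Which one it is does not depend on $t$, because the order of the boundary values and their positions in the tables are also fixed. All these quantities are affine in $t$, which proves the claim.

By continuity, $\mathbf p_1$ solves (2) at $t_-$, and $\mathbf p_2$ solves it at $t_+$. The solutions of (2) at any one $t$ form a convex set. Thus every point of the polygonal line solves (2) for some $t\in[t_-,t_+]$.

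Since $\mathrm{TV}(\mathbf p_0)>\nu\ge\mathrm{TV}(\mathbf p_3)$, the point $\hat{\mathbf x}$ exists. With its value of $t$, every feasible $\mathbf x$ satisfies

$$F(\hat{\mathbf x})\le F(\mathbf x)+t\big(\mathrm{TV}(\mathbf x)-\nu\big)\le F(\mathbf x).$$

*Proof of Proposition 5, Part 2—Computational Complexity:* Step 1 takes $O(NJ)$ time. In Step 4, two values of $\mathbf x(t)$ inside the bracket determine $\mathbf p_1$ and $\mathbf p_2$. This step therefore needs four applications of Corollary 1, part 3, and one of Lemma 4. It also takes $O(NJ)$ time.

Stage $j$ of Step 2 has $O(j^2)$ rounds of $O(N)$ comparisons. It makes $O(j^3)$ tests and otherwise takes $O(Nj)$ time. Over all stages, the time outside the tests is $O(NJ)$.

By (9), each round abandons $O(N4^{-j})$ clusters, each with at most $2^j$ bags. For a given $t$, the tables of all abandoned clusters can thus be built in time

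$$O(j^2\cdot N4^{-j}\cdot j2^j)=O(N\theta^j).\tag{10}$$

The symbolic tables of the other clusters hold throughout the bracket, and an entry can be evaluated at $t$ in $O(1)$ time when it is read. After stage $j$, a test therefore has all tables of level $j$ available at cost (10). The same holds for $j=0$ by direct construction.

In particular, a test in Step 3 takes $O(N/L^5)$ time by Corollary 1, part 2. That step has $O(L^4)$ rounds with $O(L)$ tests each, so it takes $O(N)$ time.

It remains to count the time of the tests in Step 2. In general, each takes $O(NJ)$ time by Corollary 1, part 3. There are $O(J^3)$ of them, which gives $O(NJ^4)$. Tables are kept for at most two consecutive stages, so the memory is $O(N)$.

On a chain, the tests of stage $j$ apply Proposition 4 to the tables of level $\lfloor j/2\rfloor$. By (8) and (10), their total time is

$$O\Big(\sum_{j=1,2,4,\dots,J}j^3\big(j\,\theta^{\lfloor j/2\rfloor}NJ+N/L^5\big)\Big)=O(NJ),$$

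because $\sum_j j^4\theta^{j/2}$ converges. ∎

### B. Bouman–Sauer Problem

The penalized problem needs no search over $t$. We record its cost for completeness.

*Proposition 6:* Under the assumptions of Section II-A, Problem (2) on a graph of treewidth at most $\omega$ can be solved in $O(N\log\log N)$ time and $O(N)$ memory.

*Proof:* Combine Proposition 1 with Corollary 1, part 3. ∎

### C. Rudin–Osher–Fatemi Problem

Every test above can return the loss as well as the TV. Hence only the classification of $t$ and the output rule need to change.

*Proposition 7:* The bounds of Proposition 5 hold for Problem (3), under the same assumptions.

*Proof:* Call $t$ low if $F(\mathbf x(t))\le\eta$, and high otherwise. Then 0 is low. If $T$ is low, $\mathbf x(T)$ is feasible and has zero TV, so it is optimal.

Otherwise, run Steps 2 and 3 from the bracket $(0,T)$. Now $F(\mathbf p_0)\le\eta<F(\mathbf p_3)$. Lemma 4 finds a point $\hat{\mathbf x}$ of the polygonal line with $F(\hat{\mathbf x})=\eta$, and this point solves (2) for a known $t$. If $t>0$, every feasible $\mathbf x$ satisfies

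$$t\,\mathrm{TV}(\hat{\mathbf x})\le t\,\mathrm{TV}(\mathbf x)+F(\mathbf x)-\eta\le t\,\mathrm{TV}(\mathbf x),$$

so $\hat{\mathbf x}$ is optimal.

If $t=0$, then $t_-=0$ and $\eta=\min F$. In this case we output $\mathbf p_1$, which minimizes $F$. For any feasible $\mathbf x$ and any $\tau>0$, optimality in (2) gives $\mathrm{TV}(\mathbf x(\tau))\le\mathrm{TV}(\mathbf x)$. Letting $\tau\downarrow0$ shows that $\mathbf p_1$ is optimal. ∎

## VI. Conclusions and Future Research Directions

For convex piecewise quadratic losses with boundedly many pieces, both constrained TV problems can be solved exactly in $O(N\log\log N)$ time on weighted chains. On weighted graphs of bounded treewidth, they take $O(N(\log\log N)^4)$ time. Neither Gaussian noise nor a merge-only solution path is needed.

We do not claim that these bounds are optimal, either in general or for particular losses. It is natural to ask whether linear time is possible in the same generality. An analogue of Proposition 4 for bounded treewidth would reduce the exponent from 4 to 1. Square images have unbounded treewidth and are not covered by our method.

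## Appendix

The four lemmas below are standard tools. The proof of Proposition 4 follows them.

### A. Four Auxiliary Lemmas

The first lemma is a version of the multilevel partition in [8].

*Lemma 1:* The hierarchy of Section III-B exists and can be built in $O(N)$ time.

*Proof:* Suppose that the clusters of one level form a tree with $n\ge2$ nodes and maximum degree at most three. Call an edge of this tree *eligible* unless both its ends have degree three. At most $n/2-1$ nodes have degree three, and they span a forest. Hence at least $n/2$ edges are eligible.

An eligible edge meets at most three other edges, so a maximal matching of eligible edges has at least $n/8$ members. Contract this matching to obtain the next level. The new tree has at most $\theta n$ nodes and maximum degree at most three. Once a single cluster remains, repeat it if further levels are needed. The total time is a geometric sum.

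Every boundary vertex of a cluster lies in one of its at most three bags adjacent to other clusters. Thus $|\partial C|\le3(\omega+1)$. ∎

*Lemma 2:* Two sorted lists of total length $\ell\ge2$ can be merged in $O(\ell)$ time and $O(\log\ell)$ rounds.

*Proof:* For decreasing $i$, maintain the merged order of the elements whose positions in their own lists are divisible by $2^i$. In passing from $i+1$ to $i$, each gap of the first list receives at most one new element. Compare it with all elements of the second list already in that gap. Then insert the new elements of the second list in the same way. This takes two rounds and $O(1+\ell/2^i)$ time. ∎

For an interval $R$ of vertices of a chain, put $S_R=\sum_{v\in R}g_v$. The next lemma uses a layered range tree [2].

*Lemma 3:* A block $C$ of a chain can be preprocessed in $O(J|C|)$ time and memory so that the following holds for every interval $R$ of vertices whose terms belong to $C$. A binary search among the knots of $C$ takes $O(J)$ time, including the value of $S_R$ at every pivot and its affine formula on the final interval. In particular, $S_R(z)$ can be evaluated in $O(J)$ time.

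*Proof:* Each knot changes the slope and intercept of one $g_v$. Build a balanced search tree, of depth $O(J)$, on the distinct knot values. At each node, list the knots below it in vertex order. For each prefix of this list, store the total change of coefficients and the number of knots passed to the left child. Also store prefix sums, in vertex order, of the leftmost coefficients of the $g_v$.

At each node, the knots of $R$ form a sublist. The counts locate it in the children, and the sums give its total change, in $O(1)$ time. Accumulating the changes to the left of the search path gives the required formulas. ∎

*Lemma 4:* Let $H$ be $F$ or $\mathrm{TV}$, and let $c$ lie between $H(\mathbf p)$ and $H(\mathbf p')$. A point of the segment $[\mathbf p,\mathbf p']$ with $H=c$ can be found in $O(N)$ time.

*Proof:* Along the segment, $H$ is a sum of $O(N)$ continuous functions, each with $O(1)$ pieces of degree at most two. Keep a subsegment whose endpoint values enclose $c$, and split it at the median of its interior breakpoints. Add every summand with no remaining breakpoint into a single polynomial. The work decreases geometrically, and one linear or quadratic equation remains. ∎

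### B. Proof of Proposition 4

We adapt the message-passing recursion of [13] and [15] so that it crosses a whole cluster in one step. Such use of a double-ended queue also appears in [6] and, with a different data structure, the level-set view of chains appears in [10]. The preprocessing is that of Lemma 3 for every block.

*The recursion.* Let a block consist of the level-$j$ clusters $C_1,\dots,C_m$, from left to right, where $C_i$ has end vertices $v_{i-1}$ and $v_i$. Write $\mathcal E_i^{ab}$ for the function of $C_i$ with labels $a$ and $b$ at these ends. At an end of the whole chain there is no boundary vertex. There we let the function be independent of the corresponding superscript, and use an arbitrary boundary value. Let $S_{k,i}$ be the sum of the $g_v$ whose terms belong to $C_{k+1},\dots,C_i$.

Fix $\xi\in[z_0,z_1]$ and prescribe the label $1[\xi>z]$ at $v_0$. Let $\Phi_i^b(z)$ be the minimum energy of $C_1,\dots,C_i$ with label $b$ at $v_i$, and put $M_i=\Phi_i^1-\Phi_i^0$. Then $M_1=\mathcal E_1^{a1}-\mathcal E_1^{a0}$ with $a=1[\xi>z]$. For $i\ge2$,

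$$\Phi_i^b=\min_{a\in\{0,1\}}\big(\Phi_{i-1}^a+\mathcal E_i^{ab}\big).$$

The least minimizer has $a=1$ exactly when

$$h_i^b(z):=M_{i-1}(z)+\mathcal E_i^{1b}(z)-\mathcal E_i^{0b}(z)<0.\tag{11}$$

By Proposition 1 and right-continuity, (11) holds precisely on an interval $[z_0,\lambda_i^b)$, and $\lambda_i^0\le\lambda_i^1$. We claim that

$$M_i=\begin{cases}\mathcal E_i^{11}-\mathcal E_i^{10}&\text{on }[z_0,\lambda_i^0),\\ M_{i-1}+S_{i-1,i}&\text{on }[\lambda_i^0,\lambda_i^1),\\ \mathcal E_i^{01}-\mathcal E_i^{00}&\text{on }[\lambda_i^1,z_1).\end{cases}\tag{12}$$

On the outer intervals, both values of $b$ select the same $a$, so $\Phi_{i-1}^a$ cancels.

On the middle interval, $M_i=M_{i-1}+\mathcal E_i^{11}-\mathcal E_i^{00}$. There the least minimizers for $b=0$ and $b=1$ are ordered and differ at $v_{i-1}$. If they agreed at some vertex of $C_i$, Proposition 1, part 2, would make them agree everywhere to its left, which is impossible. They are therefore identically 0 and identically 1 on $C_i$. Hence $\mathcal E_i^{00}=0$ and $\mathcal E_i^{11}=S_{i-1,i}$, which proves (12).

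*The cost of one pass.* By (12), $[z_0,z_1)$ is divided into half-open *segments*, each with a tag $(k,a)$ such that

$$M_i=\mathcal E_k^{a1}-\mathcal E_k^{a0}+S_{k,i}\tag{13}$$

on that segment. A surviving segment keeps its tag when $i$ increases. We store the segments in a double-ended queue. Within a known segment of $M_{i-1}$, evaluating $h_i^b$ takes four table searches and one use of Lemma 3, hence $O(J)$ time.

To locate $\lambda_i^0$, evaluate $h_i^0$ at the left endpoints of the segments, starting from the left, until a nonnegative value appears. To locate $\lambda_i^1$, evaluate $h_i^1$ at these endpoints, starting from the right, until a negative value appears. Each scan also stops if the queue is exhausted. It either finds that the threshold is $z_0$ or confines it to the closure of one segment.

All but $O(1)$ of the visited segments are deleted by (12), and at most two new ones are inserted. The scans therefore make $O(m)$ evaluations in the whole pass.

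Inside the remaining segment, use the sign of $h_i^b$ for binary searches among the endpoints of the four tables in (11) and (13). This takes $O(j+1)$ evaluations and leaves an interval on which the table terms are affine. One search of Lemma 3 then makes $h_i^b$ affine. Pivots outside the current interval need no evaluation. The threshold is now an endpoint or the zero of that affine function. A pass thus takes $O(m(j+1)J)$ time.

*Assembling the result.* Passes with $\xi=z_0$ and $\xi=z_1$ give the differences $\mathcal E^{01}-\mathcal E^{00}$ and $\mathcal E^{11}-\mathcal E^{10}$ for the whole block. A pass from right to left gives $\mathcal E^{10}-\mathcal E^{00}$. Together, they determine all four functions $\mathcal E^{ab}-\mathcal E^{00}$.

Copy the three final queues into arrays. By (13), each difference can be evaluated, or made affine, by binary searches among its segments, in two tables, and among the knots. This takes $O(J)$ time and pivots. All blocks are therefore accessible, and Proposition 3 gives their boundary values in $O(N/L^5)$ time.

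Make one more pass in each block, with $\xi=x_{v_0}(t)$. By Proposition 1 and (11), the label of $v_{i-1}$ at $z$ is $1[z<\lambda_i^b]$, where $b=1[z<x_{v_i}(t)]$. Hence

$$x_{v_{i-1}}(t)=\operatorname{median}\{\lambda_i^0,\;x_{v_i}(t),\;\lambda_i^1\},\qquad i=m,\dots,2.$$

This gives all boundary values of level $j$, and Corollary 1, part 1, gives the loss and the TV. The values of $m$ sum to $O(N\theta^j)$ over the blocks, so the total time is (8). ∎

## References

[1] J. Bento, R. Furmaniak, and S. Ray, "On the complexity of the weighted fused lasso," arXiv:1801.04987, 2018.

[2] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer, 2008.

[3] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan, "Time bounds for selection," *J. Comput. Syst. Sci.*, vol. 7, 1973.

[4] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, 1996.

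[5] A. Chambolle, "Total variation minimization and a class of binary MRF models," in *Proc. EMMCVPR*, 2005.

[6] L. Dümbgen and A. Kovac, "Extensions of smoothing via taut strings," *Electron. J. Statist.*, vol. 3, 2009.

[7] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, 2001.

[8] G. N. Frederickson, "Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees," *SIAM J. Comput.*, vol. 26, 1997.

[9] G. N. Frederickson and S. Zhou, "Optimal parametric search for path and tree partitioning," arXiv:1711.00599, 2017.

[10] D. S. Hochbaum and C. Lu, "A faster algorithm solving a generalization of isotonic median regression and a class of fused lasso problems," *SIAM J. Optim.*, vol. 27, 2017.

[11] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, 2001.

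[12] H. Hoefling, "A path algorithm for the fused lasso signal approximator," *J. Comput. Graph. Statist.*, vol. 19, 2010.

[13] N. A. Johnson, "A dynamic programming algorithm for the fused lasso and $L_0$-segmentation," *J. Comput. Graph. Statist.*, vol. 22, 2013.

[14] C. Kirisits, O. Scherzer, and E. Setterqvist, "Invariant $\varphi$-minimal sets and total variation denoising on graphs," arXiv:1807.10514, 2018.

[15] V. Kolmogorov, T. Pock, and M. Rolinek, "Total variation on a tree," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[16] C. Lu, "Structure and algorithm for path of solutions to a class of fused lasso problems," arXiv:2005.06100, 2020.

[17] N. Megiddo, "Applying parallel computation algorithms in the design of serial algorithms," *J. ACM*, vol. 30, 1983.

[18] I. Pollak, A. S. Willsky, and Y. Huang, "Nonlinear evolution equations as fast and exact solvers of estimation problems," *IEEE Trans. Signal Process.*, vol. 53, 2005.

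[19] L. I. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, 1992.

[20] K. Sauer and C. Bouman, "Bayesian estimation of transmission tomograms using segmentation based optimization," *IEEE Trans. Nucl. Sci.*, vol. 39, 1992.
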